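# A short proof of the characterization of integration-free pair-copula Bayesian networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The density of a pair-copula Bayesian network contains conditional margins. It is called integration-free if each of them can be obtained by a recursion of h-functions of copulas that the network specifies. Horsman showed that a directed acyclic graph admits parental orders with this property if and only if it has neither active cycles nor interfering v-structures. He also showed that, on such graphs, a greedy algorithm never gets stuck and finds exactly these orders. We give a short proof of both theorems. The analysis of minimal activated trails is replaced by one extension lemma for a family of node sets that we call closed. The only outside result used is the moralization criterion for d-separation.

## 1. Introduction

A **Bayesian network** describes a random vector by a directed acyclic graph (DAG) and a conditional density for each node given its parents. In a **pair-copula Bayesian network** (PCBN) these densities are built from bivariate copulas, one for each arc [7, 1]. The copula assigned to an arc depends on an order chosen on the parents of its head.

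As an example, take the diamond with arcs $1\to2$, $1\to3$, $2\to4$, $3\to4$, and let 2 be the first parent of 4. The copula density is

$$c_{12}(u_1,u_2)\,c_{13}(u_1,u_3)\,c_{24}(u_2,u_4)\,c_{34|2}(u_{3|2},u_{4|2}).$$

The margin $u_{3|2}$ needs the copula of nodes 2 and 3. The network does not provide it, so node 1 has to be integrated out. Reversing the order at node 4 does not help [1].

Horsman [6, Theorems 3.15 and 4.5] determined the graphs for which this can be avoided, and gave an algorithm that finds all suitable orders. The difficult step is to show that the algorithm always has a next move. In [6] this takes two constructions of node sequences and a full chapter on trails that are minimal for a four-level lexicographic order. Derumigny, Horsman and Kurowicka later presented the characterization in [2, Theorem 4.1] and developed the theory of minimal trails in [3]. We know of no other proof.

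Our approach is to separate the combinatorics from the d-separations. We call a set of nodes *closed* if it satisfies two conditions that mention no conditioning set, and pursue two goals.

**Goal 1.** Show that, when the orders already chosen are suitable, a closed set can be enlarged by one node inside any strictly larger closed set.

**Goal 2.** Show that such enlargements are exactly the steps that need no integration.

The lemma that settles Goal 1 also supplies every d-separation needed for Goal 2. We never have to examine a trail with a converging connection.

The two theorems, the algorithm and the B-sets are due to [6], as is the idea of following one branch of a recursion in Lemma 3.3. Our condition (C2) is equivalent to property $\mathfrak A$ of [6, Definition 5.25], and Lemma 5.1(i)–(ii) adapts Lemmas 5.6 and 5.7 of that work. Convexity with respect to chordless paths, with one-point extensions of convex sets, is classical for chordal graphs [4]. Marginalizing a DAG one node at a time is familiar from the theory of collapsibility [10], and a related directed convexity is studied in [5]. What we add is the combination of (C2) with a condition on the parental orders, and the extension lemma that results. Apart from Theorem 2.1, everything we use is proved below.

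Sections 2 and 3 give the definitions, prove that the two restrictions are necessary, and state the main theorem. Section 4 treats the algorithm. The supporting lemmas on closed sets are in Section 5.

## 2. Preliminaries

### 2.1. Graph theory

Let $\mathcal G=(V,E)$ be a finite DAG, with parent sets $pa(v)$ and child sets $ch(v)$. We write $K+w$ for $K\cup\{w\}$ and $K-w$ for $K\setminus\{w\}$. Fix a well-ordering of $\mathcal G$, that is, a total order on $V$ in which parents come before their children. The words *first*, *last* and *precedes* refer to this order.

A **trail** is a sequence of at least two distinct nodes in which consecutive nodes are adjacent. A **chord** is an arc between non-consecutive nodes of the trail. An inner node is **converging** if both of its arcs on the trail point to it. As in [9], a trail without converging nodes is called a **trek**.

If an arc of a trek points backwards, then so do all earlier arcs. Consequently every inner node of a trek is an ancestor of one of its ends, and at least one of the two outermost arcs points to its end.

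A trail is **blocked** by $Z$ if it has a non-converging inner node in $Z$, or a converging node that is outside $Z$ and has no descendant in $Z$. For disjoint sets $X,Y,Z$ we write $\operatorname{dsep}(X,Y\mid Z)$ if $Z$ blocks every trail from $X$ to $Y$. In particular, a trek with no inner node in $Z$ is not blocked by $Z$.

A set is **ancestral** if it contains the parents of all its nodes. For $A\subseteq V$, the **moral graph** $A^m$ is the undirected graph on $A$ in which two nodes are joined if they are adjacent in $\mathcal G$ or have a common child in $A$.

**Theorem 2.1** (Moralization criterion [8]). Let $X,Y,Z$ be disjoint, and let $A$ be the smallest ancestral set containing them. Then $\operatorname{dsep}(X,Y\mid Z)$ holds if and only if $Z$ separates $X$ from $Y$ in $A^m$, meaning that every path from $X$ to $Y$ meets $Z$.

Since $A^m$ grows with $A$, the "if" part holds for every ancestral set containing $X\cup Y\cup Z$. The criterion also gives the usual weak union rule: for $M\subseteq K$, $w\notin K$ and $k\in K\setminus M$,

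$$\operatorname{dsep}(w,K\setminus M\mid M)\ \Longrightarrow\ \operatorname{dsep}(w,k\mid K-k).\tag{2.1}$$

### 2.2. Pair-copula Bayesian network

A set of orders $\mathcal O=\{<_v;\ v\in V\}$ consists of a total order $<_v$ on each $pa(v)$. For an arc $w\to v$ put $pa(v\downarrow w):=\{z\in pa(v);\ z<_v w\}$. These sets and $pa(v)$ itself are the **initial segments** of $<_v$.

The arc $w\to v$ is assigned the copula $c_{wv|pa(v\downarrow w)}$, and the copula density of the PCBN is

$$c(\mathbf u_V)=\prod_{v\in V}\prod_{w\in pa(v)}c_{wv|pa(v\downarrow w)}\big(u_{w|pa(v\downarrow w)},\,u_{v|pa(v\downarrow w)}\big).\tag{2.2}$$

Here $u_{w|K}$ is the conditional distribution function of $U_w$ given $\mathbf U_K$. For any $k\in K$, it is obtained from $u_{w|K-k}$ and $u_{k|K-k}$ by an h-function, that is, a partial derivative of the copula $C_{wk|K-k}$.

**Definition 2.2** (Specified copula). The copula $c_{wz|L}=c_{zw|L}$ is ***specified*** if $\operatorname{dsep}(w,z\mid L)$, or if it is the copula assigned to an arc between $w$ and $z$.

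**Definition 2.3** (Proper recursion). The margin $u_{w|\emptyset}$ has a ***proper recursion***. For $K\ne\emptyset$, the margin $u_{w|K}$ has one if, for some $k\in K$, the copula $c_{wk|K-k}$ is specified and both $u_{w|K-k}$ and $u_{k|K-k}$ have proper recursions. We call $\mathcal O$ ***integration-free*** if all margins in (2.2) have proper recursions.

This is the meaning of "does not require integration" in [6, Chapter 3]. It is a property of $(\mathcal G,\mathcal O)$ alone, so the copula families and the simplifying assumption play no role.

## 3. Restricted pair-copula Bayesian networks

### 3.1. Closed sets and conditional margins

**Definition 3.1** (Closed set). A ***gap*** of $K\subseteq V$ is a chordless trek with both ends in $K$, at least one inner node, and no inner node in $K$. The set $K$ is ***closed*** if

- **(C1)** $pa(b\downarrow a)\subseteq K$ for every arc $a\to b$ with $a,b\in K$;
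- **(C2)** $K$ has no gap.

We call $\mathcal O$ ***admissible*** if every initial segment of every $<_v$ is closed.

Condition (C1) says that $pa(b)\cap K$ is an initial segment of $<_b$ for each $b\in K$. Whether $K$ is closed depends only on the orders at nodes of $K$. The sets $\emptyset$ and $V$, and all singletons, are closed.

**Example 3.2.** In the diamond, $2\leftarrow1\to3$ is a gap of $pa(4)$. In the graph with arcs $1\to3$, $2\to3$, $1\to4$, $3\to4$, the set $pa(4)=\{1,3\}$ has no gap, and it satisfies (C1) exactly when $1<_3 2$.

**Lemma 3.3.** If $K$ is closed, $w\notin K$, and $u_{w|K}$ has a proper recursion, then $K+w$ is closed. Hence every integration-free $\mathcal O$ is admissible.

*Proof.* Follow the margins of $w$ through the recursion. The nodes of $K$ leave the conditioning set one at a time, so

$$\text{for each }z\in K\text{ there is }L\subseteq K-z\text{ such that }c_{wz|L}\text{ is specified.}\tag{3.1}$$

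If $z$ is adjacent to $w$, then $L$ does not d-separate them. So $c_{wz|L}$ is the copula of the arc between them, and $L\subseteq K$ gives (C1) for this arc.

A gap of $K+w$ cannot be a gap of $K$, so it would join $w$ to some $z\in K$. These two nodes would be non-adjacent, and no $L\subseteq K-z$ would block the gap. This contradicts (3.1).

The last claim follows by induction along each $<_v$, taking $K=pa(v\downarrow w)$. □

**Remark 3.4.** Two more liberal conventions are in use. In [6, Section 4.2], a set $J$ with $\operatorname{dsep}(w,J\mid K\setminus J)$ may be deleted from the conditioning set of $u_{w|K}$. In [2, Definition 3.3], certain copulas $c_{wv|L}$ with $w\to v$ and $L\supseteq pa(v\downarrow w)$ also count as specified.

Lemma 3.3 holds under both conventions. The first preserves (3.1). Under the second, $L$ still contains the conditioning set of the arc, which is all that the proof needs. The recursions we construct later are proper in the strict sense of Definition 2.3. Our theorems therefore hold under each convention.

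### 3.2. Active cycles

**Definition 3.5** (Active cycle). Let $w,z\in pa(v)$ be joined by a trek $w,x_1,\dots,x_n,z$ with $n\ge1$. If the undirected cycle $v,w,x_1,\dots,x_n,z,v$ has no chord, it is called an ***active cycle***.

The diamond is the case $n=1$.

**Lemma 3.6.** $\mathcal G$ contains an active cycle if and only if some $pa(v)$ has a gap.

*Proof.* The trek of an active cycle is chordless and has no inner node in $pa(v)$, so it is a gap of $pa(v)$. Conversely, all nodes of a gap of $pa(v)$ are ancestors of $v$. Thus $v$ is not on the gap and has no child on it, and its only parents on the gap are the two ends. Adding $v$ gives an active cycle. □

### 3.3. Interfering v-structures and B-sets

For $c\in ch(v)+v$ put $B(v,c):=pa(v)\cap pa(c)$, so that $B(v,v)=pa(v)$. These sets and $\emptyset$ are the **B-sets** of $v$.

**Definition 3.7** (Interfering v-structures). $\mathcal G$ contains ***interfering v-structures*** if some node $v_3$ has children $v_4,v_5$ and parents $v_1,v_2$ with

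$$v_1\to v_4,\qquad v_1\not\to v_5,\qquad v_2\to v_5,\qquad v_2\not\to v_4.$$

A DAG with neither active cycles nor interfering v-structures is called ***restricted***.

The displayed conditions say that neither of $B(v_3,v_4)$ and $B(v_3,v_5)$ contains the other. So $\mathcal G$ has no interfering v-structures exactly when the B-sets of each node are nested.

**Lemma 3.8.** If $\mathcal O$ is admissible, then every B-set of every node $v$ is an initial segment of $<_v$, and $\mathcal G$ is restricted.

*Proof.* Every parent set is closed, so there is no active cycle by Lemma 3.6. For an arc $v\to c$, condition (C1) for $pa(c)$ says that $B(v,c)$ is an initial segment of $<_v$. Initial segments are nested, so there are no interfering v-structures. □

We can now state the main theorem, which is [6, Theorem 3.15] in the formulation of [2, Theorem 4.1].

**Theorem 3.9.** A DAG has an integration-free set of orders if and only if it contains neither active cycles nor interfering v-structures.

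*Proof.* The "only if" part follows from Lemmas 3.3 and 3.8. The "if" part follows from Theorem 4.2 below. □

## 4. Determining the assignment of copulas

### 4.1. Algorithm

**Definition 4.1** (Base). A ***base*** of a node $w$ is a set of one of the forms

$$\emptyset,\qquad pa(o\downarrow w)+o\ \text{ with }w\to o,\qquad pa(w\downarrow o)+o\ \text{ with }o\to w.$$

A node $w\notin K$ ***fits*** $K$ if it has a base $M\subseteq K$ with $\operatorname{dsep}(w,K\setminus M\mid M)$.

Let $\mathcal G$ be restricted. For $K\subsetneq pa(v)$, let $B(K)$ be the smallest B-set of $v$ that strictly contains $K$. The nodes of $B(K)\setminus K$ that fit $K$ are the *possible candidates* of [6, Definition 4.4]. The three forms of base give the candidates by independence, by an incoming arc and by an outgoing arc. Algorithm 2 of [6] therefore reads as follows.

> **Algorithm A.** For each $v\in V$, following the well-ordering:
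>
> 1. Set $K:=\emptyset$.
> 2. While $K\neq pa(v)$, choose any $w\in B(K)\setminus K$ that fits $K$, make it the next element of $<_v$, and replace $K$ by $K+w$.
>
> Return $\mathcal O=\{<_v;\ v\in V\}$.

The next theorem is [6, Theorem 4.5], with admissibility added as a third equivalent condition.

**Theorem 4.2.** Let $\mathcal G$ be restricted. Whatever choices are made, Algorithm A always finds a possible candidate, and so it returns a set of orders. Moreover, the following are equivalent for a set of orders $\mathcal O$:

1. $\mathcal O$ is returned by some run of Algorithm A;
2. $\mathcal O$ is admissible;
3. $\mathcal O$ is integration-free.

### 4.2. Proof of Theorem 4.2

We use Lemma 5.1, the extension lemma (Lemma 5.3) and Proposition 5.5. Their proofs do not depend on Theorems 3.9 or 4.2.

Let Algorithm A′ be Algorithm A with the test "$w$ fits $K$" replaced by "$K+w$ is closed". Both tests involve only the orders at parents of $v$, which have already been chosen.

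An order $<_v$ obeys the rule $w\in B(K)$ at every step if and only if all B-sets of $v$ are initial segments of $<_v$. Indeed, under the rule, $K\subsetneq B$ implies $K+w\subseteq B$ for each B-set $B$, so $K$ stays inside $B$ until it equals $B$. Conversely, if $B(K)$ is an initial segment, then it contains the next element after $K$.

**Step 1: Algorithm A′ never gets stuck, and it returns exactly the admissible sets of orders.**

Suppose that it has reached $v$. For each $x$ preceding $v$, the initial segments of $<_x$ are closed and include the B-sets of $x$.

We claim that each $B(v,c)$ is closed. It has no gap, by Lemmas 3.6 and 5.1(iii). It satisfies (C1), because for $x\in B(v,c)$ the set

$$pa(x)\cap B(v,c)=B(x,v)\cap B(x,c)$$

is an intersection of two initial segments of $<_x$.

Thus the current set $K$ and the set $B(K)$ are both closed. Lemma 5.3 provides $w\in B(K)\setminus K$ with $K+w$ closed, so the run continues. Its output is admissible by construction. Conversely, by Lemma 3.8, Algorithm A′ can follow any admissible $\mathcal O$.

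**Step 2: the two algorithms have the same runs.**

Take any state reached by Algorithm A′. By Step 1 the run can be completed to an admissible $\mathcal O$. Proposition 5.5, applied to this $\mathcal O$, shows that the two tests accept the same nodes in that state. The claim follows by induction on the number of choices made. This proves the first assertion and the equivalence of 1 and 2.

**Step 3: conditions 2 and 3 are equivalent.**

Lemma 3.3 shows that 3 implies 2. Let $\mathcal O$ be admissible, let $w\to v$, and put $K=pa(v\downarrow w)$. The initial segments $K$ and $K+w$ are closed, and $K+v$ is closed by Lemma 5.1(iv). By Proposition 5.5, both $u_{w|K}$ and $u_{v|K}$ have proper recursions. □

## 5. On the properties of closed sets

### 5.1. Elementary properties

**Lemma 5.1.**

(i) If $K$ has no gap, it contains every chordless trek whose ends are in $K$.

(ii) If $K$ has no gap, two nodes of $K$ joined by a trek with no inner node in $K$ are adjacent.

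(iii) If $K$ and $L$ have no gap, then neither has $K\cap L$. If both are closed, then so is $K\cap L$.

(iv) If $S$ is a closed initial segment of $<_x$, then $S+x$ is closed. In particular, if $\mathcal O$ is admissible, then $M+w$ is closed for every base $M$ of $w$.

*Proof.* (i) A maximal stretch of the trek outside $K$, together with the two nodes next to it, would be a gap.

(ii) Take a shortest such trek $x_0,\dots,x_n$. Suppose it has a chord $x_i\to x_j$, where we may assume $i<j$ by reversing the trek. Using the chord as a shortcut can only create a converging node at $x_j$, and only if $x_j\leftarrow x_{j+1}$. In that case all earlier arcs point backwards, so $x_j$ is an ancestor of $x_i$, contradicting acyclicity. The shortcut is therefore a shorter trek, which is impossible. So the trek is chordless, and since it is not a gap, it is a single arc.

(iii) By (i), a gap of $K\cap L$ would lie in both $K$ and $L$, which is absurd. Condition (C1) is clearly preserved by intersections.

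(iv) The new arcs are $s\to x$ with $s\in S$, and they satisfy $pa(x\downarrow s)\subseteq S$. Since $x$ is adjacent to all of $S$, it is not an end of a gap of $S+x$. Any such gap would thus be a gap of $S$. For the last claim, $M+w$ is $\{w\}$, or an initial segment of $<_o$ together with $o$, or an initial segment of $<_w$ together with $w$. □

**Lemma 5.2** (Gluing). Let $K$ be closed, let $w\notin K$, and let $M\subseteq K$ be such that $M+w$ is closed. Assume that

$$\text{every chordless trek from }w\text{ to }K\text{ with no inner node in }K\text{ ends in }M.\tag{5.1}$$

Then $K+w$ is closed, and $M$ contains all neighbours of $w$ in $(K+w)^m$.

*Proof.* An arc is a chordless trek, so $M$ contains every node of $K$ adjacent to $w$. Each arc inside $K+w$ therefore lies inside $K$ or inside $M+w$, which gives (C1). A gap of $K+w$ with both ends in $K$ would be a gap of $K$. One with end $w$ would be a gap of $M+w$, by (5.1). So $K+w$ is closed.

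Finally, let $z\in K$ and $w$ have a common child $y\in K$. Then $y\in M$. Condition (C1) for $K$ rules out $w<_y z$. Hence $z\in pa(y\downarrow w)$, and (C1) for $M+w$ gives $z\in M$. □

### 5.2. Extending a closed set

The following lemma is the heart of the proof.

**Lemma 5.3** (Extension). Let $K\subsetneq B$ be closed sets, and assume that the initial segments of $<_x$ are closed for every $x\in K$. Then $K+w$ is closed for some $w\in B\setminus K$.

If some node of $K$ has a parent in $B\setminus K$, then $w$ can be chosen with a child $x\in K$ such that the base $M=pa(x\downarrow w)+x$ lies in $K$ and contains all neighbours of $w$ in $(K+w)^m$.

*Proof.* **Case 1: no node of $K$ has a parent in $B\setminus K$.** Let $w$ be the first node of $B\setminus K$. Then no node of $K+w$ has a parent in $B\setminus(K+w)$, so (C1) passes from $B$ to $K+w$. A gap of $K+w$ would lie in $B$ by Lemma 5.1(i), and one of its ends would have an inner node as a parent. This is impossible.

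**Case 2: some node of $K$ has a parent in $B\setminus K$.** Let $x$ be the *last* such node, and let $w$ be its $<_x$-smallest parent outside $K$. The sets $pa(x)\cap K\subsetneq pa(x)\cap B$ are initial segments of $<_x$. Hence

$$pa(x)\cap K=pa(x\downarrow w)\qquad\text{and}\qquad w\in B.$$

Put $M=pa(x\downarrow w)+x\subseteq K$. The set $M+w$ is closed by Lemma 5.1(iv), so by Lemma 5.2 it remains to check (5.1).

Let $T$ be a chordless trek from $w$ to a node $y\in K-x$, with no inner node in $K$. By Lemma 5.1(i), $T$ lies in $B$. We claim that $y$ precedes $x$.

- If the final arc of $T$ points to $y$, then $y$ has a parent in $B\setminus K$, and the claim follows from the choice of $x$.
- Otherwise $T$ is a directed path from $y$ to $w$, and the claim follows from $w\to x$.

The arc $x\leftarrow w$ followed by $T$ is a trek from $x$ to $y$ with no inner node in $K$. By Lemma 5.1(ii), $x$ and $y$ are adjacent. Since $y$ precedes $x$, we get $y\in pa(x)\cap K\subseteq M$. □

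### 5.3. Closed sets and d-separation

For admissible orders, closed sets can replace ancestral sets in the "if" part of the moralization criterion.

**Lemma 5.4.** Let $\mathcal O$ be admissible, let $A$ be closed, and let $X,Y,Z\subseteq A$ be disjoint. If $Z$ separates $X$ from $Y$ in $A^m$, then $\operatorname{dsep}(X,Y\mid Z)$.

*Proof.* We use downward induction on $|A|$. If $A$ is ancestral, and in particular if $A=V$, the claim follows from Theorem 2.1.

Otherwise apply the second part of Lemma 5.3 to $A\subsetneq V$. It gives a closed set $A+w$ and a set $M\subseteq A$ containing all neighbours of $w$ in $(A+w)^m$. As $M$ consists of a node and some of its parents, it is complete in $A^m$.

A new edge between two nodes of $A$ could only join two parents of $w$. These lie in $M$, so the edge is already in $A^m$. Thus $(A+w)^m$ is $A^m$ with one extra node attached to a complete set, and any path through that node can bypass it. Hence $Z$ still separates $X$ from $Y$ in $(A+w)^m$, and the induction hypothesis applies. □

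### 5.4. Possible candidates and proper recursions

**Proposition 5.5.** Let $\mathcal O$ be admissible, let $K$ be closed, and let $w\notin K$. The following are equivalent:

(a) $K+w$ is closed;

(b) $w$ fits $K$;

(c) $u_{w|K}$ has a proper recursion.

*Proof.* **(a) ⇒ (b).** If $w$ has no child in $K$, its neighbours in $(K+w)^m$ form the set $M=pa(w)\cap K$. By (C1) this is an initial segment of $<_w$, and hence a base of $w$. If $w$ has a child in $K$, then Lemma 5.3 with $B=K+w$ gives a base $M\subseteq K$ containing these neighbours. In both cases $M$ separates $w$ from $K\setminus M$ in $(K+w)^m$. Lemma 5.4 gives $\operatorname{dsep}(w,K\setminus M\mid M)$.

**(b) ⇒ (a).** Let $M\subseteq K$ be a base with $\operatorname{dsep}(w,K\setminus M\mid M)$. Then $M+w$ is closed by Lemma 5.1(iv). A trek from $w$ to $K\setminus M$ with no inner node in $K$ would not be blocked by $M$. So (5.1) holds, and Lemma 5.2 applies.

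**(c) ⇒ (a).** This is Lemma 3.3.

**(a) ⇒ (c).** We use induction on $|K|$, for all $w$ at once. The case $K=\emptyset$ is trivial. For $K\neq\emptyset$ it suffices to find $k\in K$ such that

$$c_{wk|K-k}\text{ is specified}\qquad\text{and}\qquad K+w-k\text{ is closed}.$$

Indeed, $K-k=K\cap(K+w-k)$ is then closed by Lemma 5.1(iii), and the induction hypothesis applies to both $u_{w|K-k}$ and $u_{k|K-k}$. Let $M$ be a base given by (b).

- Suppose $M=K$. Then $K$ is $pa(o\downarrow w)+o$ or $pa(w\downarrow o)+o$, and we take $k=o$. The copula $c_{wo|K-o}$ is the one assigned to the arc between $w$ and $o$. The set $K+w-o$ is an initial segment of $<_o$, or an initial segment of $<_w$ together with $w$. In either case it is closed.
- Suppose $M\neq K$. Repeated use of Lemma 5.3 leads from the closed set $M+w$ to $K+w$ through closed sets, one node at a time. Let $k$ be the node added in the final step. Then $K+w-k$ is closed and $k\in K\setminus M$. By (2.1), the copula $c_{wk|K-k}$ is specified. □

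## 6. Conclusion

The two restrictions have separate roles. The absence of active cycles says that parent sets have no gaps. The absence of interfering v-structures says that the B-sets of each node are nested, so that one order can have them all as initial segments. Together they provide a chain of closed sets at each node, and the extension lemma refines this chain into a parental order.

The proof also gives a test that involves no d-separation. By Lemmas 3.3 and 3.8 and Theorem 4.2, a set of orders on any DAG is integration-free if and only if all its initial segments are closed.
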